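# Threshold Measurements Escape the Low-Degree Quantum Fourier Spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract**

The quantum low-degree algorithm classifies states by measuring the sign of a low-degree operator, that is, by comparing the energy of a local Hamiltonian with a threshold. We ask whether such *threshold measurements* are themselves concentrated on low Fourier degrees. This is true of classical polynomial threshold functions, and it remains true when the terms of the Hamiltonian are compatible. We show that it fails as soon as two compatible sets are allowed. For every $d\ge 3$ there is a 2-local Hamiltonian on $d$ qubits whose sign has more than a third of its Fourier weight at degree exactly $d$. Hence the quantum analogue of the Gotsman–Linial bound is false. For $k$-local Hamiltonians with $2\le k<d$, the top-degree weight can reach $1-2^{-\Theta(k)}$ and no more. As a consequence, learning 2-local thresholds by measuring one sample at a time takes exponentially many samples, even without noise, while $\mathcal O(d^3)$ jointly measured samples suffice. We also show that the phenomenon needs large coefficients: polynomially bounded integer coefficients force concentration on degree $\mathcal O(\log^2 d)$, with no assumption on the spectral gap.

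## 1. Introduction

Heidari and Szpankowski [HS] study the classification of $d$-qubit states through the Pauli expansion of measurements. Their quantum low-degree algorithm (QLD) estimates the Fourier coefficients in a degree set, forms an operator $\hat F$ from them, and predicts with $\operatorname{sign}[\hat F]$. Its guarantee applies to concept classes concentrated on the degree set. Incompatibility enters through the number and sizes of the commuting subsets needed to cover that set, and it costs at most a polynomial factor in samples.

Classically, this method has a useful closure property. The sign of a degree-$k$ polynomial is itself concentrated on a degree that does not depend on the number of variables [Per04, DHK+10, Kan14, Ope26]. This is why halfspaces and polynomial threshold functions are standard examples of concentrated classes. Their quantum counterparts are the following.

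**Definition 1.1 (Threshold measurements)** *A $k$-local threshold measurement is a two-valued measurement with operator representation $\operatorname{sign}[H]$, where $H$ is an invertible Hermitian operator whose Pauli terms each act on at most $k$ qubits. The class of these measurements on $d$ qubits is denoted by $\mathcal T_k$.*

Since $H$ may contain an identity term, these measurements ask whether a state lies above or below a given energy. We study the following question:

- *Is the sign of a local Hamiltonian concentrated on low degrees, and does the answer depend on the compatibility of its terms?*

### 1.1 Overview of the Main Results

Write $W^{=t}$, $W^{\le t}$ and $W^{>t}$ for the sum of the squared Fourier coefficients at the indicated degrees. When the terms of $H$ commute, a reduction to the classical case gives $W^{>t}(\operatorname{sign}[H])=\mathcal O(k/\sqrt t)$ (Proposition 3.1). Our main result is that no decay holds in general.

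**Theorem 3.2 (Abbreviated)** *For all $d>k\ge2$, some $G\in\mathcal T_k$ has $W^{=d}(G)>1-\frac83 2^{-k}$, while every $G\in\mathcal T_k$ has $W^{\le k}(G)\ge 9^{-k}$.*

For $k=2$ the example is a central-spin Hamiltonian,
$$H=\theta X_0+\sum_{j=1}^{d-1}\big(\alpha_jX_0X_j-\beta_jY_0Y_j\big).\tag{1}$$
Two compatible sets cover its terms. The total influence $\sum_t t\,W^{=t}$ of its sign exceeds $d/3$, against $\mathcal O(\sqrt d)$ for a classical quadratic threshold. The locality cannot be lowered, because a 1-local Hamiltonian is diagonalized by single-qubit unitaries, which preserve each $W^{=t}$.

**Learning threshold measurements:** The obstruction is not specific to QLD. In Theorem 3.6 we show that any learner that measures its samples one at a time needs more than $2^{d/3}$ of them to reach loss below $1/7$ on $\mathcal T_2$, even with noiseless labels. QLD learns compatible thresholds in this setting from polynomially many samples. Thus incompatibility inside the concept has an exponential cost. A joint measurement of the samples removes it.

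**Bounded coefficients:** The couplings in (1) are on widely separated scales. Theorem 3.7 shows that large coefficients are unavoidable. If $H$ has $b$-bit integer coefficients, then for fixed $k$ and fixed accuracy its sign is concentrated on degree $\mathcal O\big((b+\log d)^2\big)$.

**Open problem:** By Theorem 3.7, an integer version of (1) needs $\Omega(\sqrt d)$-bit coefficients. Our construction takes an iterated limit and gives no useful upper bound on their size. *Do polynomially many bits suffice to put constant weight at degree $\Omega(d)$?*

### 1.2 Related Works

Gotsman and Linial [GL94] conjectured a bound of order $k\sqrt d$ on the total influence of a degree-$k$ threshold function. Dimension-free concentration was proved for halfspaces in [Per04] and for all $k$ in [DHK+10]. Kane [Kan14] obtained the right exponent of $d$, and the bound $8k\sqrt d$ appears in [Ope26]. Fourier analysis of two-valued quantum measurements goes back to [MO10], and [SVZ26] gives counterexamples to other quantum estimates. We know of no earlier study of the Fourier tail of $\operatorname{sign}[H]$.

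The closest constructions to ours are perturbative gadgets [KKR06, JF08], which produce a many-body effective interaction from 2-local terms. The effective interaction lives on a subspace in which the ancillas are constrained. In those gadgets the relative dimension of this subspace is exponentially small in the number of bodies, so it carries almost no Fourier weight. We obtain a $d$-body interaction on a constant fraction of the whole space. Eliminating the strongest coupling first, as we do, is familiar from strong-disorder renormalization [DM80].

Exponential separations between separate and joint measurements were established in [CCHL21], whose likelihood-ratio method we use. Das and Magner [DM26] study this gap for measurement classes. Our upper bound for joint measurements uses the selection theorem of [COPW26]. The proof of Theorem 3.7 uses Newman's rational approximation [New64], the integrality argument of Lück [Lüc94], and the idea behind Kronecker's theorem that rational functions have Hankel matrices of low rank.

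## 2. Preliminaries

**Notations:** Let $\tau=2^{-d}\operatorname{tr}$ and $\|A\|_p=\tau(|A|^p)^{1/p}$, where $|A|=(A^\dagger A)^{1/2}$. A contraction is an operator of operator norm at most one. For invertible $A$, let $\operatorname{pol}(A)=A|A|^{-1}$ be its unitary polar factor. We also write $X,Y,Z$ for the Pauli operators $\sigma^1,\sigma^2,\sigma^3$. The bitwise complement of a string $z$ is $\bar z$, and its length is $|z|$.

### 2.1 Quantum Learning Model

We use the model of [HS] with labels $y\in\{-1,1\}$. A predictor is a measurement $\{\frac12(I+yG)\}_y$, which we identify with the Hermitian contraction $G$. When the average feature state is maximally mixed, the data are described by a Hermitian contraction $F$: the label $y$ comes with the unnormalized state $2^{-d-1}(I+yF)$. The loss is then
$$L_{0-1}(G)=\tfrac12-\tfrac12\tau(FG).\tag{2}$$
The *noiseless data* of $G\in\mathcal T_k$ are those with $F=G$.

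A *single-sample learner* treats the samples in turn. It reads the label, applies a POVM to the state, and keeps only the outcome. The POVM may depend on the label and on everything seen earlier. The final output may be any predictor. QLD is such a learner for every degree set and every compatibility covering.

### 2.2 Fourier Weight and Concentration

Every operator has an expansion $A=\sum_{\mathbf s}a_{\mathbf s}\sigma^{\mathbf s}$ over $\mathbf s\in\{0,1,2,3\}^d$, with $\|A\|_2^2=\sum_{\mathbf s}|a_{\mathbf s}|^2$. Let $|\mathbf s|$ be the number of nonzero entries of $\mathbf s$, and let $\mathcal A_k=\{\mathbf s:|\mathbf s|\le k\}$. We call $A$ *$k$-local* if its coefficients vanish outside $\mathcal A_k$. Locality is subadditive under products. We put $W^{=t}(A)=\sum_{|\mathbf s|=t}|a_{\mathbf s}|^2$. As in [HS], $A$ is *$\epsilon$-concentrated* around $\mathcal A$ if $\sum_{\mathbf s\notin\mathcal A}|a_{\mathbf s}|^2\le\epsilon^2$, and a class is so if all its members are.

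A Haar-random qubit unitary $c$ acts by $c\sigma^ac^\dagger=\sum_{b=1}^3O_{ba}\sigma^b$ for $a\in\{1,2,3\}$, where
$$\mathbb E[O_{ba}]=0,\qquad \mathbb E[O_{ba}O_{b'a'}]=\tfrac13\delta_{aa'}\delta_{bb'}.\tag{3}$$

## 3. Main Results

Section 3.1 treats compatible Hamiltonians, and Section 3.2 gives the main construction. Section 3.3 draws the consequences for learning. Section 3.4 treats bounded coefficients.

### 3.1 Compatible Thresholds

The following baseline is proved in Appendix A.

**Proposition 3.1** *If $H$ is invertible, Hermitian and $k$-local, and its Pauli terms mutually commute, then $W^{>t}(\operatorname{sign}[H])=\mathcal O(k/\sqrt t)$ for all $t\ge1$.*

So compatible thresholds are $\epsilon$-concentrated on degree $\mathcal O(k^2/\epsilon^4)$. By [HS, Theorem 3.5], QLD learns them with loss $2\mathsf{opt}+3\epsilon$ from $d^{\mathcal O(k^2/\epsilon^4)}$ samples at constant confidence.

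### 3.2 Incompatible Thresholds

**Theorem 3.2** *Let $d>k\ge2$.*

*(a) There is $G\in\mathcal T_k$ with $W^{=d}(G)>1-\frac83 2^{-k}$. For $k=2$, it is the sign of a Hamiltonian of the form (1).*

*(b) Every $G\in\mathcal T_k$ satisfies $W^{\le k}(G)\ge9^{-k}$.*

**Road map for the construction:** Put $r=d-1$ and number the qubits $0,\dots,r$. If $A$ is an invertible $(k-1)$-local operator on qubits $1,\dots,r$, then
$$H=|0\rangle\langle1|\otimes A+|1\rangle\langle0|\otimes A^\dagger$$
is invertible, Hermitian and $k$-local, and
$$\operatorname{sign}[H]=|0\rangle\langle1|\otimes\operatorname{pol}(A)+|1\rangle\langle0|\otimes\operatorname{pol}(A)^\dagger.\tag{4}$$
We look for an $A$ whose polar factor flips every qubit on a constant fraction of the basis states. The building block is
$$N(\Lambda)=\Lambda|0\rangle\langle1|+\Lambda^{-1}|1\rangle\langle0|,\qquad\Lambda>0 .$$
It satisfies $N(\Lambda)^2=I$, so its spectrum stays fixed while its norm grows. Sending one $\Lambda$ to infinity flips one qubit and leaves two problems of the same form on the other qubits. We then show that a constant fraction of the branches of this recursion never terminate.

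#### 3.2.1 Eliminating One Qubit

For a rational function $f$ and $a>0$, let
$$\Delta_af(x)=\tfrac12\big(f(x+a)-f(x-a)\big).$$

**Lemma 3.3** *Let $u$ be a diagonalizable matrix. Suppose that $f(x+a)$, $f(x-a)$ and $\Delta_af(x)$ have no zero or pole on the spectrum of $u$. Define*
$$f_0=\Delta_af,\qquad f_1=\frac1{\Delta_a(1/f)}=-\frac{f(x+a)f(x-a)}{\Delta_af(x)},$$
*and $A_\Lambda=f\big(aN(\Lambda)\otimes I+I\otimes u\big)$. Then*
$$\lim_{\Lambda\to\infty}\operatorname{pol}(A_\Lambda)=|0\rangle\langle1|\otimes\operatorname{pol}(f_0(u))+|1\rangle\langle0|\otimes\operatorname{pol}(f_1(u)).$$

**Proof** The operators $\frac12(I\pm N(\Lambda))$ are complementary idempotents. Hence
$$A_\Lambda=I\otimes\tfrac12\big(f(u+a)+f(u-a)\big)+N(\Lambda)\otimes f_0(u).$$
The same formula with $1/f$ in place of $f$ gives $A_\Lambda^{-1}$. Therefore
$$\Lambda^{-1}A_\Lambda\to|0\rangle\langle1|\otimes f_0(u),\qquad \Lambda^{-1}(A_\Lambda^{-1})^\dagger\to|1\rangle\langle0|\otimes(f_1(u)^{-1})^\dagger .$$
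An invertible matrix and the adjoint of its inverse have the same polar factor. So both left-hand sides have polar factor $U_\Lambda=\operatorname{pol}(A_\Lambda)$.

If $B_\Lambda=U_\Lambda|B_\Lambda|$ converges to $B$, then $|B_\Lambda|\to|B|$, and so $U_\Lambda|B|\to B$. Apply this to the two limits above. Since $f_0(u)$ and $f_1(u)$ are invertible, we get
$$U_\Lambda\big(|1\rangle\langle1|\otimes I\big)\to|0\rangle\langle1|\otimes\operatorname{pol}(f_0(u)),\qquad U_\Lambda\big(|0\rangle\langle0|\otimes I\big)\to|1\rangle\langle0|\otimes\operatorname{pol}(f_1(u)).$$
Adding these proves the lemma. ■

#### 3.2.2 Branches That Never Terminate

Given $a_1,\dots,a_r>0$, start from $f_\emptyset(x)=x^{k-1}$. Whenever $|z|<r$ and $f_z$ is nonconstant, put $j=|z|+1$ and define
$$f_{z0}=\Delta_{a_j}f_z,\qquad f_{z1}=1/\Delta_{a_j}(1/f_z).\tag{5}$$
A branch terminates when its function is constant. Let
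$$\mathcal D=\{0^{k-2}(10)^m0:\ m\ge0\},\qquad\text{so that}\qquad\sum_{z\in\mathcal D}2^{-|z|}=\tfrac83\,2^{-k}.\tag{6}$$

**Lemma 3.4** *The numbers $a_1,\dots,a_r>0$ can be chosen so that the following holds. For every string $z$ of length at most $r$ with no proper prefix in $\mathcal D$, the function $f_z$ is a well-defined nonzero real rational function, and it is constant if and only if $z\in\mathcal D$.*

**Proof** Choose the $a_j$ in order, so that $2a_j$ is not a difference of two poles, or of two zeros, of any $f_z$ with $|z|=j-1$. This excludes finitely many values.

Say that $f$ has *type* $(p,q)$ if it has $p$ poles and $q$ zeros in $\mathbb C$, counted with multiplicity. Let $f$ be nonconstant of type $(p,q)$, and suppose that $2a$ is not a difference of two of its poles. Then $f(x+a)$ and $f(x-a)$ have no common pole, so $\Delta_af$ has exactly $2p$ poles. We count its zeros from the expansion at infinity, using $\Delta_ax^m=am\,x^{m-1}+\cdots$.

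- If $p\ne q$, then $f\sim cx^{q-p}$. Hence $\Delta_af$ has order $x^{q-p-1}$ and type $(2p,\,p+q-1)$.
- If $p=q$, then $f-f(\infty)$ is nonzero and has $p$ poles. So it has order $x^m$ with $-p\le m\le-1$. Hence $\Delta_af$ has $2p+m-1\ge p-1$ zeros.

In both cases $\Delta_af\neq0$.

Call $f$ *persistent* if $p\ge1$, $q\ge1$ and $p+q\ge3$. This property is preserved by $f\mapsto1/f$. By the two cases above it is also preserved by $\Delta_a$; in the second case, note that $p\ge2$. So all descendants of a persistent function are persistent, and in particular nonconstant.

Now let $f_z$ be a polynomial of degree $q\ge1$. Then $f_{z0}$ is a polynomial of degree $q-1$. Since $1/f_z$ has type $(q,0)$, the function $f_{z1}$ has type $(q-1,2q)$. It is persistent if $q\ge2$, and it is a quadratic polynomial if $q=1$.

Starting from degree $k-1$, the only way to reach a constant is therefore to descend to degree one by $0^{k-2}$, repeat $10$ any number of times, and finish with $0$. ■

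Theorem 3.2 is derived from these lemmas in Section 4.1. It rules out all small degree sets, not only those of low degree.

**Corollary 3.5** *If $d\ge3$ and $\mathcal T_2$ is $\frac12$-concentrated around $\mathcal A$, then $|\mathcal A|>3^d/4$.*

**Proof** Conjugate the $G$ of Theorem 3.2(a) by independent Haar unitaries on all qubits. The result is in $\mathcal T_2$. By (3), each of its $3^d$ top-degree coefficients has mean square $3^{-d}W^{=d}(G)$. If $|\mathcal A|\le3^d/4$, the expected weight outside $\mathcal A$ exceeds $\frac34\cdot\frac13=\frac14$. ■

### 3.3 Learning Threshold Measurements

The next theorem is proved in Section 4.2.

**Theorem 3.6** *(a) Let $d$ be sufficiently large. For every single-sample learner using $n\le2^{d/3}$ samples, there is $G\in\mathcal T_2$ on whose noiseless data its expected loss is at least $1/7$.*

*(b) For all $k$, $d$ and $n$, there is a learner that measures $n$ samples jointly and, for arbitrary labeled states, outputs a member of $\mathcal T_k$ with expected loss at most*
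$$\mathsf{opt}_{\mathcal T_k}+\mathcal O\Big(\sqrt{|\mathcal A_k|\,(d+\log n)/n}\Big).$$

Since $|\mathcal A_2|=\mathcal O(d^2)$, part (b) reaches any constant accuracy on $\mathcal T_2$ with $\mathcal O(d^3)$ samples. We make no claim about its running time.

### 3.4 Thresholds with Bounded Coefficients

**Theorem 3.7** *Let $H$ be invertible, Hermitian and $k$-local, with integer Fourier coefficients. Put $B=\log_2(1+\|H\|_2^2)$. Then for every $\epsilon\in(0,1)$, the operator $\operatorname{sign}[H]$ is $\epsilon$-concentrated around $\mathcal A_t$ for some*
$$t=\mathcal O\big(k^2B^2\epsilon^{-8}\log^2(2/\epsilon)\big).$$

For fixed $k$ and $\epsilon$, and coefficients bounded by a polynomial in $d$, this gives $t=\mathcal O(\log^2d)$. QLD then needs only quasi-polynomially many samples, whatever the compatibility structure. The theorem follows from a statement about rational functions, and both are proved in Section 4.3.

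**Lemma 3.8** *Let $P$ and $Q$ be $\ell$-local operators with $Q$ invertible. If $R=PQ^{-1}$ is a Hermitian contraction, then its Fourier coefficients satisfy $\sum_{\mathbf s}\sqrt{|\mathbf s|}\,r_{\mathbf s}^2\le5\ell$.*

## 4. Proofs of the Main Theorems

### 4.1 Proof of Theorem 3.2

**Part (a):** Fix $a_1,\dots,a_r$ as in Lemma 3.4. For $0\le j\le r$, define an operator on qubits $j+1,\dots,r$ by
$$u_j=\theta I+\sum_{i>j}a_iN(\Lambda_i)_i ,$$
where the last subscript names the qubit. Thus $u_r$ is the scalar $\theta$. Each $u_j$ is diagonalizable, and its spectrum $\{\theta+\sum_{i>j}\pm a_i\}$ does not depend on the $\Lambda_i$.

Choose $\theta\in\mathbb R$ so that no function $f_z$ of Lemma 3.4 has a zero or pole on the spectrum of $u_{|z|}$. This excludes finitely many values. Let
$$A=f_\emptyset(u_0)=u_0^{k-1}.$$
This operator is invertible and $(k-1)$-local, so (4) defines a member of $\mathcal T_k$. For $k=2$, substituting $|0\rangle\langle1|=\frac12(X+iY)$ gives (1) with
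$$\alpha_j=\tfrac12a_j(\Lambda_j+\Lambda_j^{-1}),\qquad\beta_j=\tfrac12a_j(\Lambda_j-\Lambda_j^{-1}).$$

Let $|z|=j-1<r$. If $f_z$ is constant, then $\operatorname{pol}(f_z(u_{j-1}))=\pm I$. Otherwise Lemma 3.3 applies with $u=u_j$, by the choice of $\theta$, and gives
$$\lim_{\Lambda_j\to\infty}\operatorname{pol}(f_z(u_{j-1}))=|0\rangle\langle1|\otimes\operatorname{pol}(f_{z0}(u_j))+|1\rangle\langle0|\otimes\operatorname{pol}(f_{z1}(u_j)).$$

Let $\mathcal L$ be the set of leaves of the recursion (5). By Lemma 3.4, it consists of the strings of $\mathcal D$ shorter than $r$, together with the strings of length $r$ that have no proper prefix in $\mathcal D$. Every string of length $r$ has exactly one prefix in $\mathcal L$.

Send $\Lambda_1\to\infty$, then $\Lambda_2\to\infty$, and so on. By (4), the iterated limit of $\operatorname{sign}[H]$ is
$$G_*=\sum_{z\in\mathcal L}c_zG_z,\qquad G_z=\big(|0z\rangle\langle1\bar z|+|1\bar z\rangle\langle0z|\big)\otimes I,\tag{7}$$
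for some signs $c_z\in\{-1,1\}$. In particular, $G_*$ lies in the closure of $\mathcal T_k$.

The operators $G_z^2$ are mutually orthogonal projections that sum to $I$, and $\tau(G_z^2)=2^{-|z|}$. Every Pauli term of $G_z$ is $X$ or $Y$ on the first $|z|+1$ qubits and the identity elsewhere. So the leaves of length $r$ have all their weight at degree $d$, and the other leaves have none there. By (6),
$$W^{=d}(G_*)=1-\sum_{z\in\mathcal D,\ |z|<r}2^{-|z|}>1-\tfrac83\,2^{-k}.$$
The inequality is strict because $\mathcal D$ is infinite. Since $W^{=d}$ is continuous, it also holds for $\operatorname{sign}[H]$ at some finite $\Lambda_1,\dots,\Lambda_r$.

**Part (b):** The classical argument of [GL94] carries over. Quantum hypercontractivity [MO10] gives $\|H\|_4\le3^{k/2}\|H\|_2$ for $k$-local Hermitian $H$. Hölder's inequality $\|H\|_2^2\le\|H\|_1^{2/3}\|H\|_4^{4/3}$ then gives $\|H\|_1\ge3^{-k}\|H\|_2$. For $G=\operatorname{sign}[H]$, the Cauchy–Schwarz inequality on $\mathcal A_k$ gives
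$$\|H\|_1=\tau(GH)\le\sqrt{W^{\le k}(G)}\;\|H\|_2 .$$
Hence $W^{\le k}(G)\ge9^{-k}$. ■

### 4.2 Proof of Theorem 3.6

**Part (a):** Take $G_*$ from (7) with $k=2$. Put $m=\lfloor3d/8\rfloor$ and $h=r-m$. Write
$$G_*=K+K'+T,$$
where the three parts collect the leaves with $|z|\le m$, with $m<|z|<r$, and with $|z|=r$, respectively. They are traceless, have eigenvalues in $\{0,\pm1\}$, and have orthogonal supports. We have $\tau(T^2)>1/3$. Also $\|K'\|_1\le2^{-m}$, because $\mathcal D$ has at most one string of each length.

The operator $K$ acts trivially on the last $h$ qubits. Let $C$ be a product of independent Haar unitaries on these qubits, and denote conjugation by $C$ with a subscript. The target is
$$G_C=K+K'_C+T_C .$$
We show that the learner cannot tell these data from the data with $F=K$.

*Step 1: $T_C$ is nearly invisible to a fixed vector.* We claim that every unit vector $\phi$ satisfies
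$$\mathbb E_C\,\langle\phi|T_C|\phi\rangle^2\le(2/3)^h.\tag{8}$$
Write $T=\sum_{\mathbf s\in\{1,2,3\}^h}T_{\mathbf s}\otimes\sigma^{\mathbf s}$ with $T_{\mathbf s}$ Hermitian. By (3), the left side of (8) equals
$$3^{-h}\sum_{\mathbf s,\mathbf s'\in\{1,2,3\}^h}\langle\phi|T_{\mathbf s}\otimes\sigma^{\mathbf s'}|\phi\rangle^2.$$
Let $\omega_{\mathbf s}$ be the partial trace of $(T_{\mathbf s}\otimes I)|\phi\rangle\langle\phi|$ over the first $m+1$ qubits. By Parseval's identity, the sum over $\mathbf s'$ is at most $2^h\operatorname{tr}\{\omega_{\mathbf s}^\dagger\omega_{\mathbf s}\}$. The partial trace does not increase the trace norm, so
$$\operatorname{tr}\{\omega_{\mathbf s}^\dagger\omega_{\mathbf s}\}\le(\operatorname{tr}|\omega_{\mathbf s}|)^2\le\langle\phi|T_{\mathbf s}^2\otimes I|\phi\rangle .$$
Finally, $\sum_{\mathbf s}T_{\mathbf s}^2$ is the normalized partial trace of $T^2$ over the last $h$ qubits, so it is at most $I$. This proves (8).

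*Step 2: Comparing transcripts.* Let $P_F$ be the law of the labels and outcomes when the data are described by $F$. By refining the POVMs, we may assume that each element has the form $|\psi\rangle\langle\psi|$ with $\psi$ unnormalized. The likelihood ratio of $P_{K+T_C}$ to $P_K$ is $\mathsf L=\prod_{i=1}^n(1+x_i)$, where
$$x_i=\frac{y_i\langle\psi_i|T_C|\psi_i\rangle}{\langle\psi_i|(I+y_iK)|\psi_i\rangle}.$$
The projection $\Pi=I-K^2$ satisfies $I\pm K\ge\Pi$ and $T_C=\Pi T_C\Pi$. If $\Pi\psi_i=0$, the numerator vanishes and we set $x_i=0$. Otherwise $|x_i|\le|\langle\phi|T_C|\phi\rangle|$ for $\phi=\Pi\psi_i/\|\Pi\psi_i\|$.

Under $P_K$ the transcript is independent of $C$. So (8) gives
$$\mathbb E_C\mathbb E_{P_K}\sum_ix_i^2\le v:=n(2/3)^h .$$
For fixed $C$, the $x_i$ are martingale differences under $P_K$, because $\operatorname{tr}T_C=0$. Hence $\mathbb E_C\mathbb E_{P_K}|\sum_ix_i|\le\sqrt v$. We also have
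$$(1-\mathsf L)_+\le\Big|\sum_ix_i\Big|+4\sum_ix_i^2 .$$
Indeed, if some $|x_i|>\frac12$, the right side exceeds one. Otherwise use $1-\mathsf L\le-\ln\mathsf L$ and $\ln(1+x)\ge x-x^2$.

The total variation distance between $P_{K+T_C}$ and $P_K$ equals $\mathbb E_{P_K}(1-\mathsf L)_+$. Adding $K'_C$ changes each sample by at most $2^{-m}$ in trace distance. Therefore
$$\eta:=\mathbb E_C\,d_{TV}(P_{G_C},P_K)\le\sqrt v+4v+n2^{-m}.$$
Both $\frac38$ and $\frac58\log_2\frac32$ exceed $\frac13$. So $\eta\to0$ as $d\to\infty$, uniformly over learners with $n\le2^{d/3}$.

*Step 3: The loss.* Let $\hat G$ be the learner's output. Since $\|K+K'_C\|_1=1-\tau(T^2)$, equation (2) gives
$$L_{0-1}(\hat G)\ge\tfrac12\big(\tau(T^2)-\tau(T_C\hat G)\big).$$
Under $P_K$, the term $\tau(T_C\hat G)$ has mean zero over $C$, by (3). Its absolute value is always at most $\tau(T^2)$. So the expected loss under $P_{G_C}$, averaged over $C$, is at least $\frac12\tau(T^2)(1-2\eta)$. For large $d$ this exceeds $1/7$.

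Fix a $C$ for which the expected loss exceeds $1/7$. The expected loss of the learner is continuous in $F$, and $G_C$ lies in the closure of $\mathcal T_2$. So the same bound holds for some $F\in\mathcal T_2$.

**Part (b):** We use the following lemma, which is proved in Appendix B.

**Lemma 4.1** *For $\gamma\in(0,1]$, the class $\mathcal T_k$ contains a $\gamma$-net in operator norm of size $(2^d/\gamma)^{\mathcal O(|\mathcal A_k|)}$.*

By [COPW26, Theorem A.2], given $n$ copies of an unknown state and $M$ observables between $0$ and $I$, a joint measurement selects one whose expectation value falls short of the largest by $\mathcal O(\sqrt{(\log M)/n})$ on average. Apply this to the observables $\sum_y\frac12(I+yG)\otimes|y\rangle\langle y|$, whose expectation values are $1-L_{0-1}(G)$. Let $G$ range over the net with $\gamma=1/n$. Restricting to the net costs at most $\gamma/2$ in loss, and the stated bound follows. ■

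### 4.3 Proof of Theorem 3.7

**Proof of Lemma 3.8** Choose independent uniform $b_j\in\{1,2,3\}$ and $\varepsilon_j\in\{-1,1\}$ for each qubit $j$. Let
$$S=\sum_j\tfrac12\big(I+\varepsilon_j\sigma_j^{b_j}\big),$$
and let $E_0,\dots,E_d$ be its eigenprojections. Put $\Pi_m=\sum_{i\le m}E_i$, and let $V_m$ be its range, with $V_m=0$ for $m<0$.

An $\ell$-local operator maps $V_{m-\ell}$ into $V_m$. So $QV_{m-\ell}$ is a subspace of $V_m$ of dimension $\dim V_{m-\ell}$, and $R$ maps it onto $PV_{m-\ell}\subseteq V_m$. Hence the contraction $(I-\Pi_m)R\Pi_m$ has rank at most $\dim V_m-\dim V_{m-\ell}$. Summing over $m$,
$$\sum_{i>i'}(i-i')\|E_iRE_{i'}\|_2^2=\sum_{m=0}^d\|(I-\Pi_m)R\Pi_m\|_2^2\le2^{-d}\sum_{m=0}^d\big(\dim V_m-\dim V_{m-\ell}\big)\le\ell .$$
Define the linear map $\Phi(A)=\mathbb E\sum_{i,i'}|i-i'|\,E_iAE_{i'}$. Since $R$ is Hermitian, the last display gives $\tau(R\,\Phi(R))\le2\ell$.

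The law of $S$ is invariant under conjugation by Pauli operators, so $\Phi$ commutes with these conjugations. Their joint eigenspaces are the lines spanned by the $\sigma^{\mathbf s}$. Hence $\Phi(\sigma^{\mathbf s})=\mu_{\mathbf s}\sigma^{\mathbf s}$, where
$$\mu_{\mathbf s}=\mathbb E\sum_{i,i'}|i-i'|\,\|E_i\sigma^{\mathbf s}E_{i'}\|_2^2 .$$

In the product eigenbasis of $S$, the operator $\sigma^{\mathbf s}$ flips the qubits with $s_j\notin\{0,b_j\}$, up to a phase. Applying it to a uniformly random basis vector shows that $\mu_{\mathbf s}=\mathbb E|\Xi|$, where $\Xi$ is a sum of $|\mathbf s|$ independent uniform variables on $\{-1,0,1\}$. We have $\mathbb E\,\Xi^2=\frac23|\mathbf s|$ and $\mathbb E\,\Xi^4\le3(\mathbb E\,\Xi^2)^2$. Hölder's inequality then gives $\mu_{\mathbf s}\ge\sqrt{2|\mathbf s|}/3$. Since $\sum_{\mathbf s}\mu_{\mathbf s}r_{\mathbf s}^2\le2\ell$ and $3\sqrt2<5$, the lemma follows. ■

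We now prove the theorem. Note that $B\ge1$.

**Most eigenvalues lie in few scales.** The determinant of $H$ is a nonzero real Gaussian integer. So its eigenvalues $\lambda_i$ satisfy $\sum_i\log_2|\lambda_i|\ge0$. With Jensen's inequality, this gives
$$2^{-d}\sum_i\big|\log_2|\lambda_i|\big|\le2^{-d}\sum_i2\big(\log_2|\lambda_i|\big)_+\le2^{-d}\sum_i\log_2(1+\lambda_i^2)\le B .$$
Hence, for any integer $L\ge1$, at most a fraction $B/L$ of the eigenvalues have modulus outside $[2^{-L},2^L]$.

**Rational approximation.** For an integer $m\ge1$, let
$$p(x)=\prod_{j=-L}^L(x+2^j)^{2m},\qquad\varrho(x)=\frac{p(x)-p(-x)}{p(x)+p(-x)} .$$
The denominator is positive on $\mathbb R$, and $\varrho$ is odd. For $x>0$, the ratio $w=p(-x)/p(x)$ lies in $[0,1]$. So $0\le\varrho(x)\le1$ and $1-\varrho(x)\le2w$. If $x\in[2^{-L},2^L]$, then $|x-2^j|/(x+2^j)\le\frac13$ for some $j$, so $w\le9^{-m}$. Therefore
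$$\|\operatorname{sign}[H]-\varrho(H)\|_2\le\sqrt{B/L}+2\cdot9^{-m}.$$

Lemma 3.8 applies to $\varrho(H)$ with $\ell=2km(2L+1)$ and gives $W^{>t}(\varrho(H))\le5\ell/\sqrt t$. By the triangle inequality,
$$\sqrt{W^{>t}(\operatorname{sign}[H])}\le\sqrt{B/L}+2\cdot9^{-m}+\big(5\ell/\sqrt t\big)^{1/2}.$$
Take $L=\lceil9B/\epsilon^2\rceil$, $m=\lceil\log_9(6/\epsilon)\rceil$ and $t=\lceil45\ell/\epsilon^2\rceil^2$. Each term is then at most $\epsilon/3$, and $t$ has the stated order. ■

## Appendices

### A. Proof of Proposition 3.1

A degree-$k$ threshold function on $\{-1,1\}^d$ has total influence at most $8k\sqrt d$ [Ope26]. By the standard reduction [O'D14, Theorem 5.35 and Proposition 3.3], its Fourier weight above degree $t$ is $\mathcal O(k/\sqrt t)$. (Using [Kan14] instead gives a weaker bound that is still independent of $d$.)

Let $G=\operatorname{sign}[H]=\sum_{\mathbf s}g_{\mathbf s}\sigma^{\mathbf s}$, and fix $b\in\{1,2,3\}$. For $x\in\{-1,1\}^d$, let $U_x$ apply $\sigma^b$ to the qubits with $x_j=-1$. With $J_b(\mathbf s)=\{j:s_j\notin\{0,b\}\}$, we have
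$$U_x\sigma^{\mathbf s}U_x=\Big(\prod_{j\in J_b(\mathbf s)}x_j\Big)\sigma^{\mathbf s}.$$
In a common eigenbasis of the terms of $H$, the operator $U_xHU_x$ is diagonal, and its entries are real polynomials in $x$ of degree at most $k$. So $U_xGU_x$ is diagonal, and its entries are degree-$k$ threshold functions.

The Boolean Fourier coefficient of $x\mapsto U_xGU_x$ at a set $J$ is $\sum_{\mathbf s:J_b(\mathbf s)=J}g_{\mathbf s}\sigma^{\mathbf s}$. Averaging the classical bound over the diagonal entries gives
$$\sum_{\mathbf s:\,|J_b(\mathbf s)|>2t/3}g_{\mathbf s}^2=\mathcal O(k/\sqrt t).$$
Since $\sum_b|J_b(\mathbf s)|=2|\mathbf s|$, every $\mathbf s$ with $|\mathbf s|>t$ appears in this sum for some $b$. Summing over $b$ completes the proof. ■

### B. Proof of Lemma 4.1

Put $D=2^d$ and $\chi(\lambda)=\det(\lambda I-H)$. For a Pauli operator $\sigma^{\mathbf s}$ and $c\in\mathbb R$, define
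$$R_{\mathbf s,c}(H)=\prod_{i=1}^D\Big(\operatorname{tr}\{\sigma^{\mathbf s}\operatorname{adj}(\lambda_iI-H)\}-c\,\chi'(\lambda_i)\Big),$$
where $\lambda_1\le\dots\le\lambda_D$ are the eigenvalues of $H$. This is a resultant with the monic polynomial $\chi$. So it is a real polynomial in the $|\mathcal A_k|$ coefficients of $H$, and it is homogeneous of degree $D(D-1)$.

It vanishes if $H$ has a repeated eigenvalue, since both terms of the corresponding factor vanish. Otherwise $\operatorname{adj}(\lambda_iI-H)=\chi'(\lambda_i)P_i$, where $P_i$ is the eigenprojection. In that case $R_{\mathbf s,c}(H)=0$ exactly when $\operatorname{tr}\{\sigma^{\mathbf s}P_i\}=c$ for some $i$.

Let $c$ range over a grid of spacing $\gamma/D^2$ that covers $[-1,1]$ and avoids $0$ and $\pm1$. No $R_{\mathbf s,c}$ vanishes at $H=\sum_j2^jZ_j$. So the set $\Omega$ on which $\det H$ and all the $R_{\mathbf s,c}$ are nonzero is dense.

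Warren's theorem [War68] states that the set on which $N$ real polynomials of degree at most $q$ in $M$ variables are all nonzero has at most $(\mathcal O(qN))^M$ connected components. Here $N=\mathcal O(D^4/\gamma)$ and $q\le D^2$. So $\Omega$ has $(D/\gamma)^{\mathcal O(|\mathcal A_k|)}$ components.

On one component, each $\lambda_i$ keeps its sign, each $P_i$ is continuous, and each $\operatorname{tr}\{\sigma^{\mathbf s}P_i\}$ stays in one grid cell. Hence $P_i=D^{-1}\sum_{\mathbf s}\operatorname{tr}\{\sigma^{\mathbf s}P_i\}\sigma^{\mathbf s}$ varies by at most $\gamma/D$ in operator norm, and $\operatorname{sign}[H]$ varies by at most $\gamma$.

Every invertible $k$-local Hermitian $H$ lies in the closure of some component, and the sign is continuous at $H$. Taking $\operatorname{sign}[H]$ at one point of each component therefore gives the net. ■
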